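# On the limits of a bracket condition for existence in nonconvex problems of the calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smirnov obtained existence in a class of smooth scalar nonconvex problems by assuming that a certain bracket does not vanish. For a locally Lipschitz autonomous Lagrangian on $\mathbb R^n$ with superlinear power growth, the bracket becomes an interval. Assuming that this interval does not contain zero, we find how large the ratio of its endpoints can be before existence fails. There is no restriction for $n=1$, the threshold is exactly $4$ for $n=2,3$, and it is $1+\Theta(n^{-1/2})$ as $n\to\infty$.

Mathematics Subject Classification numbers: 49J05, 49J52, 05C20

## 1 Introduction

We study the problem

$$J(x)=\int_a^b L(x(t),\dot x(t))\,dt\to\inf,\qquad x(a)=A,\quad x(b)=B, \tag{1}$$

over absolutely continuous curves in $\mathbb R^n$, where $L(x,\cdot)$ need not be convex. Put

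$$G(x;u,v)=\nabla_xL(x,u)\cdot v-\nabla_xL(x,v)\cdot u. \tag{2}$$

This bracket measures the gain from using the velocity $u$ before $v$ rather than after it.

Smirnov [14, Theorem 1] proved existence in (1) when $G(x;u,v)\ne0$ for any two velocities at which one supporting line touches the graph of $L(x,\cdot)$. Besides a growth condition, he assumed that $n=1$, that $L\in C^2$, and that a supporting line has at most two points of contact, all nondegenerate.

We determine how far this theorem extends to higher dimensions and Lipschitz Lagrangians. The limiting values of $G$ at a point then span an interval, and the natural hypothesis is that this interval avoids zero. This hypothesis suffices if $n=1$, or if there are at most two contact points, or if $L\in C^1$. In general it does not suffice, and one must also bound the ratio of the endpoints of the interval. The critical ratio $\Lambda_n$ satisfies

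$$\Lambda_1=\infty,\qquad \Lambda_2=\Lambda_3=4,\qquad 1+\frac1{\sqrt{2n}}\le\Lambda_n\le1+\frac C{\sqrt n}\quad(n\ge2), \tag{3}$$

where $C$ is an absolute constant. Thus, in high dimension, very small relative jumps of a nonvanishing bracket can destroy existence.

Like Smirnov, we try to improve a solution of the convexified problem by separating the velocities that it mixes. With more than two velocities the signs of $G$ define a tournament, and a cycle in it forces some exchanges in the unfavourable direction. The hardest part of (3) is the last inequality, since it requires a mixture that no curve can improve. It rests on an estimate for the area of closed curves, measured by a random skew-symmetric form (Lemma 6).

The scalar problem has been studied extensively. Raymond [12] gave necessary and sufficient conditions for regular integrands, and Fusco, Marcellini and Ornelas [8] and Celada and Perrotta [4] treated autonomous integrands under weak hypotheses. For $n>1$, Cellina and Colombo [5] proved existence for sums that are concave in the state, and Raymond [13] obtained results for integrands that do not split.

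For smooth data, brackets of this type occur in Goh's necessary condition [9] and in the switching condition of Agrachev and Motta [1]. Our interval is modelled on the set-valued Lie bracket of Rampazzo and Sussmann [11]. The set-valued Goh condition stated by Angrisani and Rampazzo [2] would suggest that no bound on the ratio is needed. In the convexified problem, however, the controls are bounded, and a kink of $L$ acts at the same order as the bracket. The scalar and $C^1$ cases of Theorem 1 are in line with these earlier works. The new content is the finite thresholds in (3).

The order $n^{-1/2}$ reflects Spencer's theorem [15, 16] on ranking tournaments. We borrow the greedy ordering of Berger and Shor [3], and the dyadic splitting in de la Vega's proof [18] of Spencer's upper bound.

Throughout, $|x|$ and $|x|_1$ are the Euclidean and $\ell^1$ norms, and $|E|$ is the Lebesgue measure of a set $E$. We write $\|\cdot\|$ for the operator norm of a matrix or the total variation of a measure. The principal submatrix of $M$ indexed by $S$ is $M_S$. In the plane, $x\wedge u=x_1u_2-x_2u_1$.

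## 2 Main results and examples

A *contact set* is a set of the form

$$K(x,p)=\operatorname{arg\,max}_u\,\bigl(p\cdot u-L(x,u)\bigr).$$

For $n=1$ and $L>0$ these are the sets of maximizers used in [14]. We call $(x;u,v)$ a *contact triple* if $u\ne v$ and $u,v\in K(x,p)$ for some $p$.

If $L$ is locally Lipschitz, then for each fixed $(u,v)$ formula (2) makes sense for almost all $x$. Put

$$\underline G(x;u,v)=\lim_{\delta\downarrow0}\ \inf_{|u'-u|,|v'-v|<\delta}\ \operatorname*{ess\,inf}_{|x'-x|<\delta}G(x';u',v'),$$

and define $\overline G$ in the same way with suprema. Then $\underline G(x;v,u)=-\overline G(x;u,v)$. Our standing hypothesis is condition (G):

1. $L:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is locally Lipschitz;
2. $L(x,u)\ge c|u|^{1+\epsilon}-c'$ for some positive constants $c,c',\epsilon$;
3. $0\notin[\underline G,\overline G]$ at every contact triple.

The *ratio* at a contact triple is

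$$\rho=\frac{\max(|\underline G|,|\overline G|)}{\min(|\underline G|,|\overline G|)}.$$

If $L\in C^1$, then item 3 is Smirnov's condition and $\rho=1$.

**Theorem 1** *Let condition (G) hold, together with one of the following:*

1. *$n=1$, or every contact set has at most two points;*
2. *$\rho<4$ at every contact triple, and either $n\le3$ or every contact set has at most four points;*
3. *$\rho\le1+(2n)^{-1/2}$ at every contact triple.*

*Then the infimum in (1) is attained for all $a<b$ and all $A,B$.*

**Theorem 2** *For every $n\ge2$ there is a Lagrangian such that*

1. *condition (G) holds, with $\rho\le4$ at every contact triple;*
2. *$L$ is $C^\infty$ in $u$, every contact set has at most three points, and $\nabla_u^2L$ is positive definite at these points;*
3. *for $A=B=0$ and any $a<b$, the infimum in (1) is not attained.*

**Theorem 3** *There is an absolute constant $C$ such that for every $n\ge2$ some Lagrangian has the following properties:*

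1. *condition (G) holds, with $\rho\le1+Cn^{-1/2}$ at every contact triple;*
2. *for $A=B=0$ and all sufficiently small $b-a$, the infimum in (1) is not attained.*

Let $\Lambda_n$ be the supremum of those $\Lambda$ for which (G) and the bound $\rho\le\Lambda$ imply attainment for all data in dimension $n$. The three theorems give (3).

The planar example of Theorem 2 is explicit. Let $v_i=(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3)$, $i\in\mathbb Z/3$, and $N(x)=\max_i x\wedge v_i$. The Lagrangian is

$$L(x,u)=1+W(u)+\frac12\log(1+N(x))+\frac{\frac12N(x)-x\wedge u}{1+N(x)}, \tag{4}$$

where $W$ is a smoothing of $9\min_i|u-v_i|^2$, specified in Section 5.

## 3 Reduction to a ranking problem

Assume (G), and let $L^{**}$ be the convex envelope of $L$ in $u$. By [7, Chapter IX], for every $(x,\xi)$ there are points $u_0,\dots,u_n$ and weights $\lambda_i\ge0$ with

$$\sum\lambda_i=1,\qquad \sum\lambda_iu_i=\xi,\qquad \sum\lambda_iL(x,u_i)=L^{**}(x,\xi), \tag{5}$$

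and they can be chosen measurably along a measurable curve $(x(t),\xi(t))$.

If $p$ is a subgradient of $L^{**}(x,\cdot)$ at $\xi$, then all points of positive weight lie in $K(x,p)$. By the growth condition they remain bounded when $(x,\xi)$ does. In particular, $L^{**}$ is locally Lipschitz. Being also autonomous, superlinear and convex in $u$, it has a Lipschitz minimizer $\bar x$ with the boundary data of (1), by the theorems of Tonelli and of Clarke and Vinter [6].

Fix bounded measurable $\lambda_i(t),u_i(t)$ satisfying (5) along $(\bar x,\dot{\bar x})$. After merging equal points, we may assume that the points of positive weight are distinct. If only one weight is positive for almost every $t$, then $\bar x$ solves (1).

**Lemma 1** *Let $u:[0,\sigma]\to\mathbb R^n$ and $v:[0,\tau]\to\mathbb R^n$ be bounded and measurable, and let an open set $\Omega$ contain all the points*

$$X(s,t)=y+\int_0^su+\int_0^tv.$$

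*Let $\gamma$ be a bounded measurable function such that, for each $(s,t)$, we have $G(\cdot\,;u(s),v(t))\ge\gamma(s,t)$ almost everywhere in $\Omega$. Denote by $J_{uv}$ the cost of the curve from $y$ with velocity $u$ followed by $v$, and by $J_{vu}$ the cost for the opposite order. Then*

$$J_{vu}-J_{uv}\ge\int_0^\sigma\!\!\int_0^\tau\gamma(s,t)\,dt\,ds.$$

*Proof.* The left-hand side equals

$$\int_0^\sigma\bigl[L(X(s,\tau),u(s))-L(X(s,0),u(s))\bigr]ds-\int_0^\tau\bigl[L(X(\sigma,t),v(t))-L(X(0,t),v(t))\bigr]dt.$$

If $\nabla_xL$ is continuous, this is $\iint G(X(s,t);u(s),v(t))$. In general, mollify $L$ in $x$. This mollifies $G$ in $x$, so for a small radius the lower bound holds at every point $X(s,t)$. Then let the radius tend to zero. □

Given nondecreasing step functions $\phi_0,\dots,\phi_n$ on $[0,1]$, put

$$D_{ij}=\{(s,t)\in[0,1]^2:\ t<s,\ \phi_i(s)<\phi_j(t)\}.$$

**Lemma 2** *Let $t_0\in(a,b)$ be a Lebesgue point of all $\lambda_i$ and $u_i$, and let $\underline G_{ij}=\underline G(\bar x(t_0);u_i(t_0),u_j(t_0))$. Then, for every choice of the $\phi_i$,*

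$$\sum_{i\ne j}\lambda_i(t_0)\lambda_j(t_0)\,\underline G_{ij}\,|D_{ij}|\le0. \tag{6}$$

*Proof.* Fix $\eta>0$. Choose $\delta>0$ such that, for all $i,j$, we have $G(\cdot\,;u,v)\ge\underline G_{ij}-\eta$ almost everywhere in the ball $\Omega$ of radius $\delta$ about $\bar x(t_0)$, whenever $|u-u_i(t_0)|<\delta$ and $|v-u_j(t_0)|<\delta$.

Let $I=[t_0,t_0+h]\subset[a,b]$, with $h\sup_{i,t}|u_i(t)|<\delta$. The set $E$ of those $t\in I$ at which $|u_i(t)-u_i(t_0)|\ge\delta$ for some $i$ has measure $o(h)$.

Divide $I$ into $k$ equal cells. Divide each cell into consecutive blocks labelled $0,\dots,n$, the length of block $i$ being the integral of $\lambda_i$ over the cell. Let $x_k(t_0)=\bar x(t_0)$, and let $\dot x_k(t)=u_i(t)$ on the blocks labelled $i$. The indicator of the union of these blocks tends weakly* to $\lambda_i$. Hence $x_k\to\bar x$ uniformly, and the cost $J_I(x_k)$ on $I$ tends to $\int_IL^{**}(\bar x,\dot{\bar x})$.

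Give block $i$ of cell $l$ the key $\phi_i(l/k)$. Sort the blocks, with their velocity functions, by increasing key, keeping the order of equal keys. The resulting curve $y_k$ has the same endpoints as $x_k$. Adding an affine function of slope $o(1)$ gives it the endpoints of $\bar x|_I$ and changes its cost by $o(1)$. Minimality of $\bar x$ therefore implies

$$\limsup_{k\to\infty}\,\bigl(J_I(x_k)-J_I(y_k)\bigr)\le0. \tag{7}$$

The sorting can be done by exchanges of adjacent blocks, with each inverted pair exchanged exactly once. Blocks with equal labels are never exchanged. Let $\mu_{ij}^k$ be the sum of the products of lengths over those pairs in which a block labelled $i$ moves ahead of a block labelled $j$. Applying Lemma 1 to each exchange gives

$$J_I(x_k)-J_I(y_k)\ge\sum_{i\ne j}(\underline G_{ij}-\eta)\mu_{ij}^k-Rh|E|,$$

where $R$ comes from a local bound on $G$ and is independent of $h$ and $k$. Since the boundary of $D_{ij}$ is a null set,

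$$\lim_{k\to\infty}\mu_{ij}^k=h^2\iint_{D_{ij}}\lambda_i(t_0+hs)\lambda_j(t_0+ht)\,ds\,dt.$$

Now use (7), divide by $h^2$, and let first $h$ and then $\eta$ tend to zero. □

## 4 Proof of Theorem 1

The next lemma is a weighted form of the argument in [3].

**Lemma 3** *Let $(g_{ij})$ be a skew-symmetric matrix of order at most $n+1$. Its indices have a linear order $\prec$ such that*

$$\sum_{i\prec j}g_{ij}\ge\frac1{\sqrt{8n}}\sum_{i<j}|g_{ij}|.$$

*Proof.* Take independent variables $U_i$, uniform on $[0,1]$, and insert the indices in order of increasing $U_i$. Put each new index first or last, so that it contributes $Z_i=\bigl|\sum_{U_j<U_i}g_{ij}\bigr|$ to the sum.

Condition on $U_i=r$, and put $\varepsilon_j=\operatorname{sgn}(\frac12-U_j)$ for $j\ne i$. The conditional expectation of $1_{\{U_j<r\}}$ given $\varepsilon_j$ is $r+\min(r,1-r)\varepsilon_j$. By Jensen's inequality and the symmetry of the signs,

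$$\mathbb E(Z_i\mid U_i=r)\ge\min(r,1-r)\,\mathbb E\Bigl|\sum_{j\ne i}\varepsilon_jg_{ij}\Bigr|.$$

By the sharp Khinchin inequality [17], the last expectation is at least

$$2^{-1/2}\Bigl(\sum_jg_{ij}^2\Bigr)^{1/2}\ge(2n)^{-1/2}\sum_j|g_{ij}|.$$

Integration in $r$ gives a factor $1/4$. Summing over $i$, we see that the required inequality holds in expectation. □

Let $t_0$ be as in Lemma 2, and suppose that $m\ge2$ weights are positive at $t_0$. We consider only these indices and omit $t_0$. Write $i\to j$ if $\underline G_{ij}>0$. By (G) this defines a tournament. In each case of the theorem we contradict (6).

If the tournament is not strongly connected, its vertices split into nonempty classes $I_1,I_2$ with all arrows between them directed from $I_1$ to $I_2$. Take $\phi_i\equiv l$ for $i\in I_l$. The sum in (6) becomes $\frac12\sum_{i\in I_1,j\in I_2}\lambda_i\lambda_j\underline G_{ij}>0$. This settles case 1, in which $m=2$.

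In case 2 it remains to treat a strongly connected tournament on three or four vertices. Its vertices split into nonempty classes with $I_1\to I_2\to I_3\to I_1$. For $m=3$ this is clear. For $m=4$, take a Hamiltonian cycle, which every strongly connected tournament has [10]. Number it $1\to2\to3\to4\to1$ so that the diagonals are $1\to3$ and $2\to4$. The classes are then $\{1\},\{2,3\},\{4\}$.

For a large integer $k$ and $i\in I_l$, let $\phi_i(s)$ be the point of $\mathbb Z+l/3$ nearest to $ks$, with ties rounded up. If $i,j$ lie in the same class, then $D_{ij}$ is empty. Otherwise, fix values $\phi_i=z$ and $\phi_j=z+d$ with $d>0$. They contribute nothing to $D_{ij}$ if $d>1$. If $d<1$, they contribute a right triangle with legs $(1-d)/k$, except for boundedly many $z$ near the ends of the range.

For $i\in I_l$ and $j\in I_{l+1}$, with $l$ taken modulo $3$, we have $d=1/3$ in $D_{ij}$ and $d=2/3$ in $D_{ji}$. Thus

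$$|D_{ij}|=\frac4{18k}+O(k^{-2}),\qquad |D_{ji}|=\frac1{18k}+O(k^{-2}).$$

The sum in (6) equals

$$\frac1{18k}\sum_l\ \sum_{i\in I_l,\ j\in I_{l+1}}\lambda_i\lambda_j\,(4\underline G_{ij}-\overline G_{ij})+O(k^{-2}).$$

Since $\rho<4$, it is positive for large $k$.

In case 3, let $g_{ij}$, $i\ne j$, be $\lambda_i\lambda_j$ times the endpoint of $[\underline G_{ij},\overline G_{ij}]$ nearest to zero. Take the order from Lemma 3, and let $\phi_i$ be constant and equal to the rank of $i$. Denote by $P_+$ and $P_-$ the sums of the positive and negative parts of $g_{ij}$ over $i\prec j$. With $\theta=(8n)^{-1/2}$ we have

$$P_+-P_-\ge\theta(P_++P_-)>0,$$

and hence $P_+>(1+2\theta)P_-$. Since $\rho\le1+2\theta$, the sum in (6) is at least $\frac12\bigl(P_+-(1+2\theta)P_-\bigr)>0$.

Thus $m=1$ almost everywhere, and $\bar x$ solves (1). □

## 5 Proof of Theorems 2 and 3

*Proof of Theorem 2.* It is enough to take $n=2$. Further coordinates $x'$ can be added with the cost $|\dot x'|^2$, which preserves all three properties.

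Put $d(u)=\min_i|u-v_i|$ and $W_0=9d^2$. The closed sets

$$F_i=\{u:\ u\cdot v_i\ge u\cdot v_l+1\text{ for }l\ne i\}$$

are disjoint. Choose a smooth partition of unity $(\chi_i)$ with $\chi_i=1$ on $F_i$, and use $W(u)=9\sum_i\chi_i(u)|u-v_i|^2$ in (4). Then $W\ge W_0$, with equality on each $F_i$.

The contact set of $W_0$ with slope $18q$ consists of the points $v_i+q$ for which $q\cdot v_i$ is maximal. Such a point lies in the interior of $F_i$. Hence $W_0$, $W$ and every $L(x,\cdot)$ have the same family of contact sets, and property 2 follows. Up to order, the pairs in a contact set are

$$u=v_i+q,\qquad v=v_{i+1}+q,\qquad q=s(v_i+v_{i+1}),\quad s\ge0.$$

Using $(x\wedge v)u-(x\wedge u)v=(u\wedge v)x$ and $x\cdot\nabla N=N$, we find for all $u,v$ and almost all $x$ that

$$G(x;u,v)=\frac{2+N}{(1+N)^2}\Bigl(u\wedge v+\tfrac12\nabla N\cdot(v-u)\Bigr).$$

Let $\omega=v_i\wedge v_{i+1}=\sqrt3/2$. For the pair above, $u\wedge v=(1+2s)\omega$. Also $\nabla N\cdot(v-u)=(v_{i+1}-v_i)\wedge v_l$ for some $l$, and this is $-\omega$ or $2\omega$. The last factor in $G$ is therefore $(2s+\frac12)\omega$ or $(2s+2)\omega$. The first factor is continuous and positive, so $\underline G>0$ and $\rho\le4$.

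Put $r=N/(1+N)$. Since $|x|\le2N(x)$, we have $x\wedge u\le N(1+2d)$. Consequently

$$L-1\ge9d^2-2rd+\tfrac12\bigl(-\log(1-r)-r\bigr)\ge9d^2-2rd+\frac{r^2}4\ge d^2+\frac{r^2}8. \tag{8}$$

This gives the growth condition and completes property 1.

Curves running around small triangles with velocities $v_1,v_2,v_3$ have cost tending to $b-a$. By (8), a curve of cost at most $b-a$ would satisfy both $x\equiv0$ and $|\dot x|=1$ almost everywhere. This proves property 3. □

For Theorem 3 we need three lemmas. Let $n$ be large. Choose $\lambda\in\mathbb R^n$ with rationally independent coordinates, $0<\lambda_i\le2/n$ and $\sum\lambda_i=1$. From now on,

$$\mathcal V=\mathbb Z^n-\lambda,\qquad v_i=e_i-\lambda\in\mathcal V\quad(i=1,\dots,n),$$

where the $e_i$ are the coordinate vectors. Note that $\sum\lambda_iv_i=0$ and $0\notin\mathcal V$. The letter $C$ denotes absolute constants.

**Lemma 4** *For all sufficiently large $n$ there is a skew-symmetric $n\times n$ matrix $M$ with $|M_{ij}|\le1$ such that*

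1. *$\|M_S\|\le15(ns)^{1/4}$ for every set $S$ of $s$ indices;*
2. *$|v_i\cdot Mv_j|\ge1/4$ for $i\ne j$;*
3. *$u\cdot Mv\ne0$ for all distinct $u,v\in\mathcal V$.*

*Proof.* Choose $M_{ij}$, $i<j$, independently and uniformly in $[-1,-\frac12]\cup[\frac12,1]$. For unit vectors $\xi,\zeta$ we have $\sum_{i<j}(\xi_i\zeta_j-\xi_j\zeta_i)^2\le1$. Hoeffding's inequality gives

$$\mathbb P(|\xi\cdot M\zeta|>t)\le2e^{-t^2/2}.$$

The unit sphere of $\mathbb R^S$ has a $\frac14$-net with at most $9^s$ points, and $\|M_S\|$ is at most twice the maximum of $|\xi\cdot M\zeta|$ over this net [19, Chapter 4]. There are at most $(en/s)^s$ sets of size $s$. Take $t=5\sqrt{s\log(en/s)}$. Outside an event of probability at most $2\sum_{s\ge1}(81e^{-11.5})^s<\frac12$, every $S$ satisfies

$$\|M_S\|\le10\sqrt{s\log(en/s)}\le15(ns)^{1/4}.$$

Next, $v_i\cdot Mv_j=M_{ij}-(M\lambda)_i+(M\lambda)_j$. Since $|\lambda|^2\le2/n$, all $|(M\lambda)_i|$ are at most $1/8$ outside an event of probability at most $2ne^{-n/256}$. This gives item 2.

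Finally, distinct points of $\mathcal V$ are linearly independent. Otherwise $\lambda$ would lie in the span of two integer vectors, which rational independence excludes for $n\ge3$. So item 3 holds almost surely. □

Fix such a matrix $M$.

**Lemma 5** *Let $S$ have $s$ elements, and let $\alpha_i,\beta_i$, $i\in S$, be finite signed measures on $\mathbb R$. Then*

$$\Bigl|\sum_{i,j\in S}M_{ij}\int\beta_j((-\infty,t])\,d\alpha_i(t)\Bigr|\le C(ns)^{1/4}\Bigl(\sum\|\alpha_i\|^2\Bigr)^{1/2}\Bigl(\sum\|\beta_j\|^2\Bigr)^{1/2}.$$

*Proof.* Every signed measure is an average of signed point masses with the same total variation. Sampling these independently, we reduce to the case where $\alpha_i$ sits at a point $t_i$ and $\beta_j$ at a point $\tau_j$. We must then bound the norm of the matrix $(M_{ij}1_{\{\tau_j\le t_i\}})_{i,j\in S}$.

Number its rows and columns together by $0,\dots,2s-1$, in the order of their times, with columns first in case of ties. An entry is kept exactly when its column has a smaller number than its row. Classify the kept entries by the highest binary position $l$ at which these two numbers differ. Here $2^l<2s$.

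For fixed $l$, these entries form full rectangles with disjoint row sets and disjoint column sets. Each rectangle has at most $2^l$ rows and $2^l$ columns, so it lies in a principal submatrix of order at most $2^{l+1}$. By Lemma 4, the matrix formed by these entries has norm at most $15(n2^{l+1})^{1/4}$. Summing over $l$ gives the result. □

**Lemma 6** *There is an absolute constant $C_1$ with the following property. If $w:\mathbb R\to\mathbb R^n$ is Lipschitz, has compact support, and satisfies $\dot w_i\ge-1$ almost everywhere for all $i$, then*

$$\Bigl|\int\dot w\cdot Mw\,dt\Bigr|\le C_1\sqrt n\int|w|_1\,dt. \tag{9}$$

*Proof.* Put $D=\int|w|_1$, $d\nu_i=|w_i||\dot w_i|\,dt$ and $\nu=\sum\nu_i$. Since $|\dot w_i|\le\dot w_i+2$ and $\int|w_i|\dot w_i=0$,

$$\nu(\mathbb R)\le2D. \tag{10}$$

*Step 1: decomposition by amplitude.* The form $Q(y,z)=\int\dot y\cdot Mz$ is symmetric on compactly supported Lipschitz curves. For $h\in2^{\mathbb Z}$ put

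$$w_i^h=\operatorname{sgn}(w_i)(|w_i|-h)^+,\qquad y^h=w^h+w^{2h},\qquad z^h=w^h-w^{2h}.$$

We have $w^h=0$ for large $h$, and $Q(w^h,w^h)\to Q(w,w)$ as $h\to0$. Telescoping gives

$$Q(w,w)=\sum_hQ(y^h,z^h). \tag{11}$$

For a dyadic interval $I$ of length $h$, let $S_I=\{i:\sup_I|w_i|>h\}$, and let $s_I$ be its cardinality. The coordinates of $y^h$ and $z^h$ outside $S_I$ vanish on $I$.

If $w_i(t)>h$, then $w_i>h/2$ on $[t,t+h/2]$. If $w_i(t)<-h$, then $w_i<-h/2$ on $[t-h/2,t]$. So for $i\in S_I$, the set $\{|w_i|>h/2\}$ meets the concentric double of $I$ in measure at least $h/2$. For fixed $h$ these doubles cover the line twice. Summing over all dyadic intervals, we get

$$\sum_Is_I|I|^2\le\sum_i\sum_h4h\,\bigl|\{|w_i|>h/2\}\bigr|\le16D. \tag{12}$$

*Step 2: one interval.* Let $|I|=h$. We have $|z_j^h|\le h$ and $\dot z_j^h\ge-1$, so $\int_I|\dot z_j^h|\le4h$. On $I$, therefore, $z_j^h$ is the distribution function of a signed measure of total variation at most $5h$, including an atom at the left endpoint.

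Next, $\int_I|\dot y_i^h|\le2\sigma_i$, where $\sigma_i=\int_I1_{\{|w_i|>h\}}|\dot w_i|$. We claim that $\sigma_i^2\le16\nu_i(I)$. If $\sigma_i\le4h$, this follows from $h\sigma_i\le\nu_i(I)$. Otherwise, let $\Delta$ be the increment of $w_i$ over $I$. From $\sigma_i\le|\Delta|+2h$ we get $\sigma_i\le2|\Delta|$. Also $\nu_i(I)\ge\Delta^2/4$, because the integral of $|r|$ over any interval of length $|\Delta|$ is at least $\Delta^2/4$. This proves the claim.

Lemma 5 now gives

$$\Bigl|\int_I\dot y^h\cdot Mz^h\Bigr|\le Cn^{1/4}s_I^{3/4}\,|I|\,\nu(I)^{1/2}. \tag{13}$$

*Step 3: summation.* For a power of two $s$ with $1\le s\le n$, let $\mathcal F_s$ be the family of dyadic intervals with $s\le s_I<2s$. Their lengths are bounded. So each lies in a maximal member of $\mathcal F_s$, and the maximal members are disjoint.

For any dyadic interval $I_0$, the Cauchy–Schwarz inequality, applied to each generation of its dyadic subintervals, gives

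$$\sum_{I\subset I_0}|I|\,\nu(I)^{1/2}\le\sum_{k\ge0}2^{-k/2}|I_0|\,\nu(I_0)^{1/2}\le4|I_0|\,\nu(I_0)^{1/2}.$$

Sum over the maximal members $I_0$ of $\mathcal F_s$. By (10) and (12),

$$\sum_{I\in\mathcal F_s}s_I^{3/4}|I|\,\nu(I)^{1/2}\le Cs^{1/4}\Bigl(\sum_{I_0}s_{I_0}|I_0|^2\Bigr)^{1/2}\Bigl(\sum_{I_0}\nu(I_0)\Bigr)^{1/2}\le Cs^{1/4}D.$$

The sum of these bounds over $s$ is at most $Cn^{1/4}D$. Together with (11) and (13), this proves (9). □

*Proof of Theorem 3.* Theorem 2 covers any bounded range of $n$, after increasing $C$. We may therefore assume that Lemma 4 applies and that $\kappa=4C_1/\sqrt n$ is at most $1/60$.

*The Lagrangian.* Enumerate $\mathcal V$, beginning with $v_1,\dots,v_n$. For these first $n$ points put $c_v=1$ and $\pi_v=0$. For each later point put $\pi_v=1+|v|^2$, and use item 3 of Lemma 4 to choose $c_v\ge1$ with

$$c_ve^{-|v|_1}|u\cdot Mv|\ge|u-v|_1\quad\text{for every }u\text{ preceding }v. \tag{14}$$

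The functions $\theta_v(u)=\prod_k\bigl(1-|(u-v)_k|\bigr)^+$, $v\in\mathcal V$, form a locally finite partition of unity with $\theta_v(v)=1$ and $\sum_v\theta_v(u)v=u$. Define

$$L(x,u)=\kappa\min(|x|_1,1)+\operatorname{dist}(u,\mathcal V)+\sum_{v\in\mathcal V}\theta_v(u)\bigl(c_ve^{v\cdot Mx}+\pi_v\bigr). \tag{15}$$

This function is locally Lipschitz. Since $\pi_v\ge|v|^2-4$, it satisfies $L\ge|u|^2-4$.

*The bracket.* For $u\notin\mathcal V$ we have $L(x,u)>\sum_v\theta_v(u)L(x,v)$. Hence every contact set lies in $\mathcal V$. The sum in (15) contributes to $G$ a continuous function $\Gamma(x;u,v)$, and for $u,v\in\mathcal V$

$$\Gamma(x;u,v)=\bigl(c_ue^{u\cdot Mx}+c_ve^{v\cdot Mx}\bigr)\,u\cdot Mv.$$

This is never zero when $u\ne v$.

For $|x|_1\le1$ we have moreover $|\Gamma|\ge|u-v|_1/30$. Indeed, for a pair $v_i,v_j$ we have $|v_i-v_j|_1=2$ and $|\Gamma|\ge2e^{-2}/4>1/15$. For every other pair the bound follows from (14).

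The first term of (15) contributes at most $\kappa|u-v|_1$ in absolute value to $G$, and nothing where $|x|_1>1$. Thus (G) holds, and

$$\rho\le\frac{1+30\kappa}{1-30\kappa}\le1+120\kappa=1+\frac{480\,C_1}{\sqrt n}.$$

*Nonattainment.* Take $[a,b]=[0,T]$ and $A=B=0$. Since $L(0,v_i)=1$, rapidly cycling through the velocities $v_i$ in the proportions $\lambda_i$ shows that $\inf J\le T$. We show that for small $T$ no admissible curve has $J(x)\le T$.

Suppose that $x$ is such a curve. Put

$$\Pi=\int_0^T\sum_v\theta_v(\dot x)\pi_v\,dt,\qquad y(t)=\int_0^t\sum_{i=1}^n\theta_{v_i}(\dot x)\,v_i\,ds.$$

All terms of (15) are nonnegative, so $\Pi\le T$. We also have $|\dot y|\le2$, $\dot y_j\ge-2/n$ for all $j$, and $\int_0^T|\dot x-\dot y|\le\Pi$. Therefore $|x-y|\le\Pi$, $|x|\le3T$ and $|y(T)|\le\Pi$.

Continue $y$ to the origin at constant velocity on $[T,T+n\Pi]$, and set $y=0$ outside $[0,T+n\Pi]$. The bound $\dot y_j\ge-2/n$ persists. Lemma 6, applied to $ny/2$, gives

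$$\Bigl|\int_{\mathbb R}\dot y\cdot My\Bigr|\le\frac\kappa2\int_{\mathbb R}|y|_1.$$

Using the preceding bounds to replace $y$ by $x$, we obtain

$$\int_0^T\dot x\cdot Mx\ge-\frac\kappa2\int_0^T|x|_1-R_nT\,\Pi,$$

where $R_n$ depends only on $n$.

Let $T$ satisfy $3\sqrt n\,T\le1$ and $R_nT\le\frac12$. Then $|x|_1\le1$. Since $c_ve^{v\cdot Mx}\ge1+v\cdot Mx$, formula (15) yields

$$0\ge J(x)-T\ge\frac\kappa2\int_0^T|x|_1\,dt+\int_0^T\operatorname{dist}(\dot x,\mathcal V)\,dt+\frac\Pi2.$$

This forces $x\equiv0$ and $\dot x\in\mathcal V$ almost everywhere, which is impossible because $0\notin\mathcal V$. □
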